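# Deterministic Budget-Feasible Mechanisms: Additive Valuations Are Strictly Easier than XOS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic truthful budget-feasible mechanisms, measured against the integral optimum. Let $\varphi=(1+\sqrt5)/2$. For an additive buyer we give a mechanism with approximation ratio $\varphi^2-10^{-13}<2.6181$, improving the best published ratio of $3$. We also prove two lower bounds of $\varphi^2$. The first holds for all deterministic mechanisms when the buyer is fractionally subadditive (XOS). The second holds for an additive buyer when the mechanism is deterministic and non-bossy. Thus, for deterministic mechanisms, additive valuations are strictly easier than XOS valuations, and bossiness strictly helps. The exact additive ratio remains open.

## 1 Introduction

In budget-feasible procurement [Sin10], a buyer with a hard budget purchases items from sellers whose costs are private. The buyer needs a truthful mechanism whose payments fit the budget. Its value is compared with the best set that the buyer could afford at the true costs.

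For an additive buyer, Gravin, Jin, Lu and Zhang [GJLZ20] showed that the best universally truthful mechanism has ratio $2$. They also gave a deterministic $3$-approximation, which is optimal against the *fractional* knapsack benchmark. Against the integral optimum they left the deterministic ratio between $1+\sqrt2$ [CGL11] and $3$, and observed that progress would have to exploit integrality. They further conjectured that the randomized ratio stays at $2$ for much richer valuations. We address the deterministic gap, and the deterministic form of the question behind their conjecture: do richer valuations make the problem harder?

**Our Results.** Call a mechanism *non-bossy* if a winner who lowers its bid never changes the set of winners. Descending clock auctions are non-bossy, and so is the deterministic mechanism of [GJLZ20]. For deterministic truthful budget-feasible mechanisms and the integral benchmark, we prove the following.

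- For additive valuations, ratio $\varphi^2-10^{-13}$ is achievable (Theorem 1).
- For XOS valuations, no ratio below $\varphi^2$ is achievable, even if every clause has at most three items (Theorem 2).
- For additive valuations, no non-bossy mechanism has ratio below $\varphi^2$ (Theorem 3).

The margin $10^{-13}$ is not optimized, and only its sign matters. It separates additive from XOS valuations. It also shows that clock auctions, and non-bossy pruning followed by posted prices, cannot be optimal for an additive buyer.

**Intuition behind our mechanism.** Consider two sellers of value $1$ whose costs are close to the budget, and a very cheap seller of value $y$. Buying the cheap seller gives ratio $(1+y)/y$. If we instead buy a large seller, it must still be paid almost the whole budget when it bids zero, and the ratio becomes $2+y$. The two bounds meet at $y=1/\varphi$, where both equal $\varphi^2$.

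We prune the cheap sellers, and then hold a second-price contest for a single large payment. This beats $\varphi^2$ unless the surviving cheap sellers have total value very close to $1/\varphi$. If they can be split into two substantial groups, one group sets the price for the other. What remains is essentially one cheap seller of value $1/\varphi$. There we use a bossy rule: a large winner who lowers its bid may cause the cheap seller to be bought too, at a price set by a losing large seller.

### 1.1 Related Work

Singer [Sin10] introduced the model and gave a $5$-approximation for additive valuations. Chen, Gravin and Lu [CGL11] obtained the deterministic bounds $2+\sqrt2$ and $1+\sqrt2$. Our lower bounds build on their observation that two sellers whose costs sum to the budget can rarely both win. Our first stage refines the ratio-based pruning of [GJLZ20], which is composable in the sense of [AH06].

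Constant ratios are known for XOS and subadditive buyers with randomization [BCGL17, NPS24], and the constructions of [NPS24] make essential use of non-bossiness. Clock auctions [MS20] were developed for this model in [BGGST22]. Han and Lu [HL26] give a deterministic $3.796$-approximate clock auction for monotone submodular valuations. In large markets the optimal additive ratio is $e/(e-1)$ [AGN14].

## 2 Preliminaries

The budget is $1$. Seller $i$ has a private cost $c_i\ge0$. An additive buyer has public values $v_i>0$, and $v(S)=\sum_{i\in S}v_i$. An XOS valuation is a maximum of additive ones, called clauses. We write $\mathsf{opt}=\max\{v(S):c(S)\le1\}$, and $\mathsf{alg}$ for the value of the winners.

By [Mye81], a deterministic mechanism that pays losers nothing is truthful and individually rational exactly when two conditions hold. Winners keep winning when they lower their bids, and each winner is paid its *threshold*, the supremum of its winning bids. The mechanism is budget-feasible if the winners' thresholds always sum to at most $1$.

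In Sections 3–6 the buyer is additive. We delete the sellers who bid above $1$, and index and scale the rest so that $v_1\le\dots\le v_n=1$. Ties are always broken by index. A seller is *cheap* if $c_i\le1/2$ and *expensive* otherwise, so an affordable set contains at most one expensive seller. The *slack* of $i$ is $s_i=1-c_i$. Let $m(S)$ be the largest value in $S$, with $m(\emptyset)=0$, and let $\bar v(S)=v(S)-m(S)$. We fix
$$\varepsilon=10^{-13},\quad \tau=10^{-10},\quad \delta=10^{-7},\quad \rho=10^{-5},\quad \alpha=\varphi^2-\varepsilon .$$

## 3 The First Stage: Pruning

For a ratio $r\ge 0$, a set $S$ is

- *rich* if $v(S)\ge0.62r$ and $\bar v(S)\ge0.12r$;
- *poor* if $r\le0.99$ and $m(S)+0.315r\le1/\varphi+\varphi\,\bar v(S)$;
- *safe* if it is rich or poor.

The ratios at which $S$ is safe form an interval $[0,r^*(S)]$. We have
$$\bar v(S)\ge0.12r\ \text{ and }\ r\le\max\{0.99,\,v(S)/0.62\}\quad\Longrightarrow\quad S\text{ is safe}.\tag{1}$$
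Indeed, if such an $S$ is not rich, then $r\le0.99$ and $m(S)<r/2$. Hence $m(S)+0.315r-\varphi\bar v(S)<0.621r<1/\varphi$.

Pruning maintains a ratio $r$, an active set $A$, and prices $p_i$. We write $k$ and $z$ for the highest and second-highest indices in $A$.

> **Pruning**$(C)$, for a set $C$ of cheap sellers
>
> Start with $r=\rho$ and $A=\emptyset$. For each $j\in C$ in increasing order:
> 1. If $c_j>v_j/r$, discard $j$ and move to the next seller.
> 2. Add $j$ to $A$. Set $p_i=\min\{1/2,v_i/r\}$ for all $i\in A$, and discard any $i$ with $c_i>p_i$.
> 3. While $p(A)>1$ and $r<r^*(A\setminus\{z\})$:
>    - Raise $r$ continuously, keeping $p_i=\min\{1/2,v_i/r\}$. As an exception, $p_k$ stays frozen while $r\ge\max\{0.99,\bar v(A)/0.62\}$.
>    - Discard a seller whose price is about to fall below its bid. Discard sellers one at a time, rechecking the loop condition after each.

The result is the *state of $C$*. Prices never rise, and every discarded seller has $v_i\le rc_i$. A surviving seller does not change the run by lowering its bid, and is discarded if it bids above its final price. Sellers discarded from the state of an initial segment of $C$ are also discarded from the state of $C$.

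Only $k$ can have $p_k>v_k/r$, and we then say that it *lags*. In that case let $\gamma=v_k/(rp_k)<1$. We have
$$r\ge0.99/\gamma,\qquad \bar v(A)\le0.62\gamma r,\qquad p_k+0.62\gamma\ge1.\tag{2}$$
The first two bounds hold because $p_k$ froze at a ratio of at most $\gamma r$. The third holds because $p(A)\ge1$ when $r$ reached its current value. Consequently $\gamma>0.8$, $p_k>0.38$, and $v_k/r\ge p_k(1-p_k)/0.62\ge0.38$.

**Lemma 1.** *Every state has one of the following types.*

- *Thin: $p(A)\le1$, $r=\rho$, and $A$ is not rich.*
- *Regular: not thin, $p(A)\le1$, $A$ is safe, and $v(A)\ge r/2$.*
- *Crowded: $p(A)>1$ and $r\ge r^*(A\setminus\{z\})$.*

*Proof.* We show that whenever $r>\rho$, the set $A$ is safe and $v(A)\ge r/2$. If $p(A)\ge1$, then $\bar v(A)\ge r/2$ and $v(A)\ge0.88r$, so $A$ is rich. It remains to check the discrete events.

*A discard in Step 3.* The remaining prices sum to more than $1/2$, and $A\setminus\{z\}$ was safe.

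- If the discarded seller is not $k$, the new set has the same top as $A\setminus\{z\}$ and at least as large a $\bar v$. So it is safe.
- If $k$ is discarded, its price was not frozen. When $\bar v(A\setminus\{k\})\ge0.12r$, the new set is safe by (1). Otherwise $A\setminus\{z\}$ was poor, and then so is $A\setminus\{k\}$.

Without a lag, the new set has value above $r/2$. With a lag we have $r>0.99$, so the new set is rich.

*Step 2.* Only a lagging seller can be discarded. In that case the old set was rich, and $j$ replaces its top by a larger one. If nobody is discarded, the new set has $\bar v\ge r/2$, and (1) applies. ∎

The following posted-price scheme buys from the survivors.

> **Fill**$(b)$: Visit $A$ in decreasing order. Offer $i$ the price $q_i=\min\{p_i,\text{unspent part of }b\}$, and buy it if $c_i\le q_i$.

Its *gain* is
$$\Gamma(b)=\varphi^2\,v(\text{bought})+\sum_{i\text{ rejects}}\min\{v_i,rq_i\}.$$
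A seller can reject only if it is offered all the unspent budget. A non-lagging seller contributes at least $rq_i$ whether or not it accepts. Therefore
$$\text{non-lagging sellers }S\text{ visited with budget }b'\text{ contribute at least }\min\{rb',\varphi^2v(S)\}.\tag{3}$$

From now on, $W=v(A)$ and $R=\max\{r,\ m(A)+r/2\}$.

**Lemma 2.** *A regular or crowded state determines a number $V_0$ with the following properties, for all bids consistent with the state.*

(a) *$R\le0.997V_0$ and $W\le V_0$.*

(b) *Either $V_0=1$ or $V_0+W\le\Gamma(1)$.*

(c) *$W+1.625\,rb\le V_0/\varphi+\Gamma(b)$ for all $b\in[0,1/2]$ with $1+rb\ge V_0-r/100$.*

(d) *$W\le V_0/\varphi$ in a regular state, and $V_0\ge1+r/10$ in a crowded state.*

*Proof.* Write $x_i=v_i/r$.

**Regular states.** Suppose first that $k$ accepts in Fill$(b)$, where $b\le1/2$. We claim that $\Gamma(b)\ge1.625rb$. This is clear if $k$ lags, since $x_k\ge0.38$. It is also clear if everybody accepts, since $W\ge r/2$. Otherwise the first rejected offer $q$ is at most $b/2$, because prices decrease along the order. Then $\Gamma(b)/r\ge\varphi^2(b-q)+q\ge1.8b$.

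If $k$ rejects, then (3) gives $\Gamma(b)\ge\min\{v_k,rb\}+\min\{rb,\varphi^2\bar v(A)\}$.

*[$A$ is rich.]* Let $V_0=\varphi W$. We have $R\le W/0.62$, which gives (a). Properties (b) and (d) are immediate. For (c) we need $\Gamma(b)\ge1.625rb$ when $k$ rejects. If $x_k\ge b$, this follows from $0.12\varphi^2>0.3125$. If $x_k<b$, then $k$ lags and $x_k\ge0.8b$. The bound then follows from $v_k+\varphi^2\bar v(A)\ge(0.62+0.12\varphi)r>0.8125r$.

*[$A$ is poor and not rich.]* There is no lag. Let $V_0=1$. Being poor means
$$W+0.315r\le1/\varphi+\varphi^2\bar v(A).\tag{4}$$
We claim that $W\le1/\varphi$ and $m(A)\le1/\varphi-0.12r$. If $\bar v(A)<0.12r$, both follow from (4). Otherwise both follow from $W<0.62r$ and $r\le0.99$. This gives (a) and (d). Since $\Gamma(b)\ge\min\{1.625rb,\ rb+\varphi^2\bar v(A)\}$, inequality (4) and $W\le1/\varphi$ give (c).

**Crowded states.** Define
$$y=\min\{x_k,\tfrac12\},\quad\lambda=p_k-y,\quad w=v(A\setminus\{k,z\})/r,\quad o=p_k+p_z+w-1 .$$
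Then $0<o\le w$. Since $r\ge r^*(A\setminus\{z\})$, either $x_k+w\le0.62$ or $w\le0.12$. In both cases $w\le0.62-y$.

We also have $o\le y-0.38-0.24\lambda$. Without a lag, this follows from $p_z\le y$. With a lag, it follows from (2) and $\gamma\le1-2\lambda$. Hence
$$y\ge0.38+0.24\lambda,\qquad\lambda\le0.1,\qquad p_z\ge0.38+o-\lambda,\qquad w+o\le0.24-0.24\lambda .$$
Let $V_0/r=\varphi(x_k+x_z)-o$ and $\Delta=w+o/\varphi$. Then
$$W-V_0/\varphi=r\Delta,\qquad V_0/r\ge\varphi(1-w-\lambda)+o/\varphi\ge1.06 .$$
If $x_k>1/2$, then also $V_0/r\ge\varphi x_k+0.6$. Moreover $(x_k+x_z)/\varphi\ge w+o$. These bounds give (a). In Fill$(1)$ both $k$ and $z$ accept, and the others contribute at least $r(w-o)$ by (3). This gives (b).

If $r\ge0.99$, then $1/r\le(1-2\lambda)/0.99$ by (2), so
$$(V_0-1)/r\ge0.607-\varphi w+o/\varphi\ge\max\{0.2,\ 0.75\Delta+0.03\}.$$
If $r<0.99$, there is no lag, and $r\ge r^*(A\setminus\{z\})$ gives $1/r\le\varphi x_k+0.51-\varphi^2w$. So
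$$(V_0-1)/r\ge\varphi p_z-o-0.51+\varphi^2w\ge0.1+\Delta .$$
This proves (d), and shows that $b\ge0.75\Delta$ in (c). It remains to prove $\Gamma(b)/r-1.625b\ge\Delta$.

- *[$k$ accepts.]* The left side is at least $\varphi^2y+(b-p_k)^+-1.625b$, which decreases in $b$. At $b=1/2$ it equals $\varphi y-\lambda-0.3125\ge0.30-0.62\lambda\ge\Delta$.
- *[$k$ rejects and $z$ accepts.]* The left side is at least $\min\{y,b\}+0.28\varphi^2-1.625b\ge0.3$.
- *[Both reject.]* The left side is at least $0.375b+\min\{b,\varphi^2w\}\ge\Delta$. ∎

A thin state has $\bar v(A)<0.62\rho$, and for it we set $V_0=\varphi W$. We call it *degenerate* if $|m(A)-1/\varphi|\le3\rho$.

## 4 The Second Stage: A Contest

Fix the state of a set $C$. The *candidates* are the sellers whose index exceeds every index in $C$. In this section all sellers outside $C$ bid at least $1/2$. The *score* of candidate $j$ is $v_j+rs_j$. The basic procedure takes a reserve and fixed bonuses $g_j\ge0$.

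> **Contest**
> 1. Let $j$ be the candidate with the largest score plus bonus. If there is no candidate, or this quantity is below the reserve, run Fill$(1)$ and stop.
> 2. Let $U$ be the maximum of the reserve and the other candidates' scores plus bonuses.
> 3. Buy $j$ and run Fill$(b)$ with $b=(U-v_j-g_j)^+/r$.

Note that $b\le s_j\le1/2$, and that $j$ cannot win with slack below $b$.

Let $V=\max\{1,V_0-\varepsilon W\}$. The state is *critical* if it is not thin, $V<1+\tau$, and $\bar v(A)\ge r/10$. By Lemma 2, a critical state is regular and satisfies
$$W\le(1+\tau)/\varphi+\varepsilon,\qquad R<0.998.\tag{5}$$

In a critical state we split $A$ into two groups, each of value at least $r/10\ge10\delta$. The shortest top segment of value at least $r/10$ can serve as the first group.

At a level $\theta$, the *group price* of $i$ is $\theta\min\{1,v_i/2\delta\}$. A group *passes* at $\theta$ if its members who accept these prices have total value at least $2\delta$. In that case we can *buy from it*: take these members in decreasing order while their prices sum to at most $\theta$. This yields value at least $\delta$. If a group does not pass at $\theta$, every subset of it with cost at most $\theta$ has value below $4\delta$.

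Each group has a least level at which it passes. The group with the smaller such level is the *cheaper* one. Let $\theta_0$ be the least level of the other group.

Call a candidate *high* if $v_j\ge1-\delta$, and *low* otherwise.

> **Auction**
> 1. If the state is not critical, run Contest with reserve $V$ and no bonuses, and stop.
> 2. Give low candidates the bonus $3\tau$. Call a candidate *strong* if its score plus bonus is at least $1+\tau$. If two candidates are strong, or a low one is, run Contest with reserve $1+\tau$ and stop.
> 3. Call a high candidate $j$ *eligible* if it is strong or $s_j\ge\theta_0$. If no seller other than $n$ is eligible, buy $n$ alone and stop.
> 4. Buy the eligible $j$ of largest score. Let $\theta=\min\{\theta_0,(1+\tau-v_j)/r\}$. If the cheaper group passes at $\theta$, buy from it.

If $n\in C$, then $n$ is active or $r\ge2$, so $R\ge1$. By (5), $n$ is therefore a candidate in every critical state.

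**Lemma 3.** *For a fixed state:*

(a) *Auction is monotone in every bid, and the winners' thresholds sum to at most $1$.*

(b) *Whether a candidate bidding $1/2$ wins does not depend on the bids in $A$. If it loses, it still loses when another candidate lowers its bid.*

*Proof.* (a) Step 1 is immediate.

A candidate who wins in Step 2 wins there at all lower bids. If it raises its bid so that Step 2 is skipped, it loses, because it is low or another candidate is strong. So its threshold is at most $1-b$.

A candidate who wins in Step 3 or 4 has no strong rival, so it wins in the same step at lower bids. In Step 4 it must be eligible, which requires slack at least $\theta$.

A member of $A$ wins in Step 4 only while its group is the cheaper one. In that range its bid affects neither $\theta_0$ nor $j$, and matters only through accepting its group price. These prices sum to at most $\theta$.

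(b) A high candidate with slack $1/2$ is strong, since $r\ge\rho$. Hence, in every case, a candidate bidding $1/2$ wins exactly when its score plus bonus is the largest and meets the reserve. ∎

**Lemma 4.** *Suppose that the state is not degenerate. Suppose also that every seller outside $C$ is expensive, except that a winning candidate may have any true cost. Then Auction satisfies $\mathsf{opt}\le\alpha\cdot\mathsf{alg}$.*

*Proof.* Let $j$ be the winning candidate, with $v_j=0$ if there is none. Let $U\ge R$ bound the scores of all other candidates. The last seller of $C$ is either $k$ or has value at most $r/2$. So every expensive non-candidate $e$ has $v_e+rs_e\le R$.

An affordable set $O$ has at most one expensive seller, and discarded sellers have $v_i\le rc_i$. Hence
$$v(O)\le v_j+U+\sum_{i\in O\cap A}(v_i-rc_i)^+.\tag{6}$$
When Fill$(b)$ is run, it therefore suffices to prove
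$$U+W+\varepsilon(v_j+W)\le\varphi v_j+\Gamma(b).\tag{7}$$
We always have $V\ge R$, and $V>1$ if $R\ge1$. This follows from Lemma 2(a), or directly for a thin state.

*[No candidate wins.]* Either $n$ is a candidate with score below $V$, or $R\ge1$. In both cases $V=V_0-\varepsilon W>1$. Now (7) holds with $U=V$ and $b=1$, by Lemma 2(b) or, for a thin state, by $\Gamma(1)=\varphi^2W$.

*[A candidate wins in a thin state.]* If $m(A)>1/\varphi+3\rho$, then $V$ exceeds every score. So $m(A)<1/\varphi-3\rho$ and $W<1/\varphi-2\rho$. As $U\le1+\rho/2$ and $v_j\ge1-\rho/2$, inequality (7) holds.

*[A candidate wins a Contest in any other state.]* From $r\le V\le1+r/2+3\tau$ and Lemma 2(a) we get $W<3$. Also $v_j+rb\ge U-g_j$ and $U\ge V_0-3\varepsilon$. So Lemma 2(c) applies, and gives
$$\varphi v_j+\Gamma(b)-U-W\ge(U-V_0)/\varphi+(1.625-\varphi)rb-\varphi g_j .$$
Thus (7) holds if $0.0069\,rb\ge6\varepsilon+\varphi g_j$. In Step 2 this is true, since a high winner has $rb\ge\tau$ and a low winner has $rb\ge\delta-2\tau$.

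In Step 1 it is true unless $rb<\tau$. In that case $V<1+\tau$, so the state is regular. Since it is not critical, $\bar v(A)<r/10$, and $A$ is poor. Then (4) gives $W<1/\varphi-0.05\rho$. Together with $U\ge1$ and $v_j\ge U-\tau$, this gives (7).

*[Step 3.]* Consider the expensive seller in $O\setminus\{n\}$. If it is absent, low, or not a candidate, then (6) holds with $U=1-2\tau$. If it is high, its score is below $1+\tau$ and its slack is below $\theta_0$. Then $O$ misses value at least $6\delta$ from the costlier group. In both cases (5) gives $v(O)\le\alpha$.

*[Step 4.]* Inequality (6) holds with $U=1+\tau$. If we buy from the cheaper group, then
$$\alpha\cdot\mathsf{alg}-v_j\ge(\alpha-1)(1-\delta)+\alpha\delta=\varphi-\varepsilon+\delta\ge U+W .$$
Otherwise $r\theta=1+\tau-v_j\in[\tau,2\delta]$, and neither group passes at $\theta$. In each group the rejecting members have value at least $8\delta$, so they lower the sum in (6) by at least $r\theta$. By (5),
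$$v(O)-v_j\le\varphi(1+\tau)+\varepsilon-2r\theta\le(\varphi-\varepsilon)v_j .\qquad∎$$

## 5 Degenerate States: A Bossy Rule

Let $D_t=6\rho\cdot3^t$ and $H=\{i:v_i\ge1-D_5\}$. All values in $H$ exceed $0.985$. The *level* of $i\in H$ is the least $t\ge0$ with $v_i\ge1-D_t$.

In this section the state of the cheap sellers outside $H$ is degenerate, with top seller $k$, and at most two sellers of $H$ are cheap. The other cheap sellers outside $H$ contribute less than $2\rho$ to any affordable set.

Order the expensive sellers of $H$ by decreasing slack. In the following definitions, a maximum over an empty set is $-1$.

- $E_t$ is the first of them with level at most $t$, and $a_t$ is the largest slack among those levels.
- $a^*$ is the largest slack at level $0$, ignoring seller $n$.
- $a'$ is the largest slack at levels $0,1,2,4$.
- $X$ is the first of them with level $3$, provided that its slack is at least $a_2$.

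The bids form a *ladder* if $E_2,E_3,E_4,E_5$ exist and are distinct. In a ladder, $X=E_3$ and $a'=a_4$.

> **Ladder-Mechanism**
>
> **Case 0: no seller of $H$ is cheap.** If $c_k>a^*$, buy $n$. Otherwise buy $E_t$ for the least $t\le4$ with $E_t=E_{t+1}$. If there is no such $t$, buy $E_1$.
>
> **Case 1: exactly one seller $f\in H$ is cheap.** Let $t$ be its level, and put
> $$\theta=\begin{cases}a^*&\text{if }f=n,\text{ or if }t=1\text{ and the bids form a ladder},\\ 1/2&\text{if }t=5,\\ a_{t+1}&\text{otherwise.}\end{cases}$$
> Buy $k$ if $c_k\le\theta$. Buy $f$, with two exceptions that apply only in the *window*, where $t=1$ and $a^*<c_k\le a_2$:
> - If $c_f>a'$ and $X$ exists, buy $X$ instead of $f$.
> - If $c_f\le a'$ and the bids form a ladder, buy $E_5$ as well as $f$.
>
> **Case 2: exactly two sellers $x<f$ of $H$ are cheap.** Buy $x$. If $c_k\le a_2$, also buy $k$. Otherwise also buy $f$.

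**Lemma 5.** *On this domain, Ladder-Mechanism is monotone, the winners' thresholds sum to at most $1$, and $\mathsf{opt}\le\alpha\cdot\mathsf{alg}$.*

*Proof.* **Monotonicity.** Whenever $k$ can be bought, it faces a price that does not depend on its bid. Now let a winner from $H$ lower its bid.

*It stays expensive.* In Case 0, the test $c_k>a^*$ ignores the bid of $n$, and the condition $c_k\le a^*$ persists. A winner $E_t$ chosen by the least $t$ has level exactly $t$. So $E_0,\dots,E_{t+1}$ do not change, and it still wins. A winner $E_1$ chosen by default either becomes $E_2$ as well, or leaves all the $E_t$ unchanged. It wins in both events. In Case 1, the conditions for buying $X$ or $E_5$ persist when that seller lowers its bid.

*It becomes cheap.* A winner of Case 0 becomes $f$ in Case 1. If it has level $1$, then $c_k\le a^*$. So it is outside the window, and it wins. An expensive winner of Case 1 has level $3$ or $5$, while $f$ has level $1$. So it becomes $x$ in Case 2, and it wins.

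*It was already cheap.* Its bid matters only through the test $c_f\le a'$, which is monotone.

**Budget.** There are at most two winners, so we check the possible pairs.

- *$f$ and $k$ in Case 1.* Seller $k$ is paid at most $\theta\le1/2$. Suppose that $f$ also wins at an expensive bid, in Case 0. If $f=n$, then $c_k\le a^*$, so it needs slack at least $a^*$. If $f\ne n$ wins by the least $t$, it needs slack at least $a_{t+1}$. If it wins by default, it has level $1$, the other bids form a ladder, and it needs slack at least $a_0\ge a^*$. Level $5$ never wins in Case 0. So $f$ is paid at most $1-\theta$.
- *$X$ and $k$.* They are paid at most $1-a_2$ and $a_2$.
- *$E_5$ and $f$.* They are paid at most $1-a'$ and $a'$, because $X$ exists.
- *Case 2.* Seller $f$ never wins at an expensive bid. Seller $x$ can do so only if $c_k\le a_2$ and its slack is at least $a_2$. So the payments are at most $(1-a_2,a_2)$ or $(1/2,1/2)$.

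**Approximation.** We always have $\mathsf{opt}<3.62$, and two winners have value above $1.6$, which suffices. In Case 0 we have $\mathsf{opt}<1.62$, so one winner suffices.

It remains to treat Case 1 with a single winner. An affordable set has value at most $2+2\rho<0.985\alpha$, unless it contains $f$, $k$ and an expensive seller $e$. In that case its value is at most $v_f+v_e+1/\varphi+5\rho$, and $s_e\ge c_f+c_k$.

- *[$f=n$ wins alone.]* Then $s_e>a^*$, so $v_e<1-D_0$, and the value is below $\alpha$.
- *[$f\ne n$ wins alone.]* Then $c_k>a_{t+1}$, so $v_e<1-D_{t+1}$. The value is at most $\alpha v_f$, because $D_{t+1}\ge\varphi D_t+6\rho$.
- *[$X$ wins alone.]* Then the bids form a ladder and $s_e>a_4$, so $v_e<1-D_4$. The value is at most $\alpha v_X$, because $D_4\ge\varphi^2D_3+6\rho$. ∎

## 6 Main Result: The Mechanism

> **Main-Mechanism**
>
> Let $C$ be the set of cheap sellers.
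> 1. If the state of $C\setminus H$ is degenerate and $|C\cap H|\le2$, return the outcome of Ladder-Mechanism.
> 2. If $C\ne\emptyset$, let $\ell=\max C$. Run Auction on the state of $C\setminus\{\ell\}$, with the bid of $\ell$ replaced by $1/2$. If $\ell$ wins, return this outcome.
> 3. Return the outcome of Auction on the state of $C$.

**Theorem 1.** *For additive valuations, Main-Mechanism with threshold payments is deterministic, truthful, individually rational and budget-feasible. It satisfies $\mathsf{opt}\le(\varphi^2-10^{-13})\cdot\mathsf{alg}$.*

*Proof.* **Approximation.** A state with $r=\rho$ discards no cheap seller of value above $\rho$. So a set with a degenerate state contains no seller of $H$, and Step 3 is never reached with a degenerate state.

Suppose that the state in Step 2 is degenerate. Then $\ell\notin H$, since otherwise Step 1 would have applied. So the score of $\ell$ is below $1$, and $\ell$ loses. The guarantee now follows from Lemmas 4 and 5.

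**Incentives without Step 1.** Fix a seller $i$ and the other bids. Let $C_0$ be the set of the other cheap sellers.

- *[$i<\max C_0$.]* Seller $i$ can win only as an active seller. If it wins and lowers its bid, the states that were used do not change. By Lemma 3(b), neither does the decision in Step 2.
- *[$i$ exceeds all of $C_0$, and wins Auction on the state of $C_0$ with bid $1/2$.]* It then wins in Step 2 at every cheap bid. At an expensive bid, it wins exactly when Step 2 does not return and it wins that same Auction. Both conditions are monotone by Lemma 3.
- *[$i$ exceeds all of $C_0$, and loses that Auction.]* It loses at every expensive bid. At a cheap bid it can win only as an active seller in Step 3.

So the rule is monotone. Each winner's threshold is at most its threshold in the Auction whose outcome is returned. Lemma 3(a) gives budget feasibility.

**Adding Step 1.** A seller $i\in H$ affects whether Step 1 applies only if the state of $C\setminus H$ is degenerate and exactly two other sellers of $H$ are cheap. Then it loses at every expensive bid, and faces Steps 2–3 at every cheap bid. This preserves monotonicity and cannot raise its threshold.

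Let $i\notin H$ win in Step 1, so that $i=k$. Its price is $1/2$, so all its cheap bids give the same state. It is the last seller of $C\setminus H$, so the state without it also has $r=\rho$. At an expensive bid it therefore loses: either a cheap seller of $H$ has a higher index, or its score is below $0.7$.

Let $i\notin H$ win in Step 2 or 3. We claim that no lower bid triggers Step 1. A lower bid can change the state of $C\setminus H$ only if, at that bid, Steps 2–3 would return in Step 2 with $\ell\notin H$. If the state of $C$ then has $r=\rho$, the winning score of $\ell$ forces $v_\ell>0.9$. Seller $\ell$ is active in that state, so the state is not degenerate.

Hence the whole rule is monotone, and the threshold bounds of Lemmas 3 and 5 remain valid. ∎

## 7 Lower Bounds

Both proofs use the same numbers. Suppose that a mechanism has ratio at most $1+u$, where $3/2\le u<\varphi$. Since $u(u-1)<1$, we can choose $y$ with $u-1<y<1/u$. Choose values $1=x_1>x_2>\dots>x_{m+1}=y$ with consecutive gaps below $y-(u-1)$. Then
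$$1+y>(1+u)y,\qquad x_t+y+x_{t+1}>(1+u)x_t\quad(1\le t\le m).\tag{8}$$

**Theorem 2.** *For XOS valuations, no deterministic truthful, individually rational and budget-feasible mechanism has ratio below $\varphi^2$. This holds even if every clause has at most three items.*

*Proof.* For $1\le t\le m+1$, take a seller $F_t$ of weight $x_t$ and a seller $k_t$ of weight $y$. The clauses are $\{k_1,F_1\}$ and $\{F_t,k_{t+1},F_{t+1}\}$ for $t\le m$. The value of a set is its largest weight inside one clause.

Seller $k_t$ bids $s_t$ and seller $F_t$ bids $1-s_t$, where $0<s_1<\dots<s_{m+1}<1/2$. With the other coordinates fixed, call $s_t$ *exceptional* in either of two cases:

1. It equals the threshold of $k_t$ when $F_t$ bids $0$.
2. Both $k_t$ and $F_t$ win.

The first case holds for at most one value of $s_t$. So does the second. If it held at $s<s'$, then at the bids $(s,1-s')$ both sellers would win, and they would be paid at least $s'+1-s>1$.

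Draw each $s_t$ independently and uniformly from its own set of $2m+3$ points, with these sets in increasing order. By the union bound, some outcome has no exceptional coordinate. Fix it.

We have $\mathsf{opt}\ge1+y$, while the sellers $k_t$ together have value $y$. By (8), some $F_t$ wins, and only one can. If $t=m+1$, then $k_{m+1}$ loses and the value is still $y$. So $t\le m$.

Lower the bid of $F_t$ to $0$. It is still paid at least $1-s_t$. Hence $k_{t+1}$ and all the other $F_j$ lose. Seller $k_t$ could win only with threshold exactly $s_t$, which is excluded. The mechanism therefore gets value $x_t$, whereas $\{F_t,k_{t+1},F_{t+1}\}$ is affordable. This contradicts (8). ∎

**Theorem 3.** *For additive valuations, no deterministic non-bossy mechanism that is truthful, individually rational and budget-feasible has ratio below $\varphi^2$.*

*Proof.* Take two sellers $k,h$ of value $y$. For $t\le m$, take a seller $F_t$ of value $x_t$ who bids $1-t\eta$. Here $\eta<1/(8m+8)$ is a positive number, small enough that some $m+1$ points of $[1/4,1/2)$ are pairwise more than $(m+1)\eta$ apart.

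When $k$ and $h$ both bid $0$, one of them, say $h$, has threshold at most $1/2$. Let $k$ bid $0$ and let $h$ bid $1-s$, where $s$ is one of the $m+1$ points. Then $h$ loses, so some $F_t$ wins by (8). Some $F=F_t$ wins for two points $s'<s''$. Let $s$ be either of them.

While $k$ bids $0$, seller $F$ is paid at least $1-t\eta$ at every lower bid of its own. At all such bids of $F$, seller $k$ therefore loses if it bids $\kappa=(t+1)\eta$. Consider the profile in which $k$, $F$ and $h$ bid $\kappa$, $s-\kappa$ and $1-s$. These three are affordable together and have value above $3y$.

*Seller $F$ wins.* Otherwise there is at most one winner. Value $y$ is insufficient, so the winner is some other $F_j$. Lower its bid to $0$. By non-bossiness it remains the only winner. But now $\mathsf{opt}\ge x_j+3y>(1+u)x_j$, since $3y>3(u-1)\ge u$.

*Seller $h$ wins.* If $F$ won alone, it would also win alone at bid $0$, where $\mathsf{opt}\ge x_t+y+x_{t+1}$. This contradicts (8). Since $s-\kappa>m\eta$, the second winner must be $h$.

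Finally, let $F$ bid $s'-\kappa$ and let $h$ bid $1-s''$. Both win by monotonicity. They are paid at least $(s''-\kappa)+(1-s')>1$, a contradiction. ∎

## 8 Conclusion and Open Question

The best deterministic ratio for an additive buyer lies strictly below $\varphi^2$. It is at least $\varphi^2$ if the buyer may be XOS, or if the mechanism must be non-bossy.

We have not determined the exact ratio for either valuation class. For additive valuations, Theorem 3 shows that an optimal mechanism has to let one winner's bid influence who else is bought. For XOS valuations, we do not know whether Theorem 2 is tight. The valuation in that theorem is not submodular, so our results leave open whether submodular buyers are also strictly harder than additive ones.
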